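\documentclass[authoryear,preprint,1p]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}
\title{An elementary derivation of the local power of four tests in the Birnbaum--Saunders regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Birnbaum--Saunders regression is a standard model for fatigue lifetimes. Lemonte and Ferrari found that, under Pitman alternatives, the likelihood ratio, Wald, score and gradient statistics for a subset of its coefficients follow the same noncentral chi-square law, with error $O(n^{-1})$. Their derivation rests on general Edgeworth-type expansions from three other papers. We give one direct proof for all four statistics. The sample is translated at random in a way that preserves its distribution, and the result then follows from Taylor's formula and the symmetry of the errors. We also recover their expansions and power ranking for tests on the shape parameter. All error bounds are uniform in the critical value.
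\end{abstract}

\begin{keyword}
Birnbaum--Saunders distribution\sep Gradient test\sep Likelihood ratio test\sep Local power\sep Score test\sep Translation invariance\sep Wald test.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{introduction}

The distribution of \cite{BS1969}, abbreviated $\mathcal{BS}$, models the life of a specimen that fails through the growth of a crack. In the regression model of \cite{RN1991}, the logarithms of $n$ such lifetimes satisfy
\begin{equation}\label{model}
y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $x_i\in\mathbb{R}^p$ is known and the variables
\[
Z_i=\xi(\varepsilon_i),\qquad \xi(y)=\frac{2}{\alpha}\sinh\frac{y}{2},
\]
are independent and standard normal. Here $\alpha>0$ is the shape parameter. The errors have the even density $f(y)=\xi'(y)\phi(\xi(y))$, where $\phi$ is the standard normal density.

Hypotheses in this model can be tested with the likelihood ratio, Wald and score statistics, or with the gradient statistic of \cite{Terrell2002}. \cite{LF2010a} compared the four under Pitman alternatives. Their main result is that, for a hypothesis on part of $\beta$, all four have the same noncentral chi-square distribution up to $O(n^{-1})$. For a hypothesis on $\alpha$ they computed the $n^{-1/2}$ terms and ranked the tests.

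Their method is to insert the cumulants of the model into the general expansions of \cite{Hayakawa1975}, \cite{HP1980} and \cite{LF2010b}. Most of the work lies in those expansions. Each statistic is expanded in the log-likelihood derivatives, its moment generating function is computed from a multivariate Edgeworth series, and that function is inverted. The validity of such calculations is a separate problem; see \cite{CG1980}. For the test on $\beta$, every coefficient obtained in this way turns out to be zero. The same general expansions have since been applied to symmetric linear regression \citep{Lemonte2012} and to models with an orthogonal parameter \citep{LF2012}.

Our proof of the main result needs no Edgeworth series, transform inversion or central limit theorem, and it treats the four statistics together. We translate the sample by a random vector drawn from the normalized likelihood, which does not change its law. Given the original sample, and up to $O(n^{-1})$, the new estimator is normal and each acceptance region is an ellipsoid. The parameters of the normal law and of the ellipsoid deviate from their limits by $n^{-1/2}$ terms with mean zero. These terms disappear when we average over the original sample.

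The translation step is a form of the conditional argument of \cite{Fisher1934} and \cite{Pitman1939}, and is also a Gibbs move in the sense of \cite{LS2000}. \cite{DiCiccio1988} approximated conditional distributions of this kind in linear regression. Obtaining frequentist expansions from posterior ones is the approach of \cite{BG1990}, which \cite{VFL2013} applied to the null distribution of the gradient statistic. Our contribution is to combine the exact translation identity with symmetry, so that no expansion coefficient has to be computed.

Section~\ref{background} recalls the tests and the translation identity. Section~\ref{statistics} gives the statistics for model~\eqref{model} and the Taylor estimates we need. Section~\ref{power} proves the local power results, first for $\beta$ and then for $\alpha$, and Section~\ref{discussion} comments on them. The Appendix verifies that the maximum likelihood estimators are consistent, which the earlier derivation takes for granted.

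\section{Background}\label{background}

Let $\ell$ be a log-likelihood for $\theta=(\theta_1,\theta_2)$, and let the null hypothesis be $\theta_2=\theta_2^{(0)}$. Hats and tildes denote evaluation at the unrestricted and restricted global maximizers of $\ell$. Write $d=\widehat\theta_2-\theta_2^{(0)}$, let $u$ be the $\theta_2$-part of the score at $\widetilde\theta$, and let $K^{22}$ be the $\theta_2$-block of the inverse Fisher information. The likelihood ratio, Wald, score and gradient statistics are
\[
S_1=2\{\ell(\widehat\theta)-\ell(\widetilde\theta)\},\qquad
S_2=d^\top(\widehat K^{22})^{-1}d,\qquad
S_3=u^\top\widetilde K^{22}u,\qquad
S_4=u^\top d.
\]
They may be defined arbitrarily when a maximizer does not exist. We write $G_{m,\lambda}$ for the noncentral chi-square distribution function, that of the squared length of a $N_m(\delta,I)$ vector with $|\delta|^2=\lambda$.

\begin{lemma}\label{shift}
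Let $\varepsilon$ have density $F$ on $\mathbb{R}^n$, and let $X$ be an $n\times p$ matrix of rank $p$. Given $\varepsilon$, draw $b\in\mathbb{R}^p$ with density proportional to $F(\varepsilon-Xb)$. Then $\varepsilon-Xb$ has the same law as $\varepsilon$.
\end{lemma}

\begin{proof}
Write $\varepsilon=r+Xv$ with $X^\top r=0$. Given $r$, the density of $v$ is proportional to $F(r+X\,\cdot\,)$. Given $(r,v)$, so is the density of $v-b$.
\end{proof}

\section{Test statistics in the $\mathcal{BS}$ regression model}\label{statistics}

We reserve $(\beta,\alpha)$ for the true parameter and write $(b,a)$ for the argument of the log-likelihood,
\[
\ell(b,a)=\sum_{i=1}^n\log\cosh\frac{y_i-x_i^\top b}{2}-n\log(a\sqrt{2\pi})-\frac{n\alpha^2\nu(b)}{2a^2},
\qquad \nu(b)=\frac1n\sum_{i=1}^n\xi^2(y_i-x_i^\top b).
\]
Put $\ell(b)=\ell(b,\alpha)$. The maximum over $a$ is attained at $a^2=\alpha^2\nu(b)$, so the profile log-likelihood $L(b)$ satisfies, for every $a$,
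\begin{equation}\label{profile}
L(b)=\ell(b,a)+\frac n2\,\zeta\Bigl(\frac{\alpha^2\nu(b)}{a^2}\Bigr),\qquad \zeta(z)=z-1-\log z.
\end{equation}
Let $X$ have rows $x_i^\top$. The information matrix is block diagonal, with blocks $\psi(\alpha)X^\top X/4$ and $2n/\alpha^2$. The function $\psi(\alpha)=2+4/\alpha^2-\Es\{(1+\alpha^2Z_1^2/4)^{-1}\}$ is smooth and positive.

Throughout, $p$ is fixed, $n$ is large, and $\alpha$ stays in a compact subset of $(0,\infty)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the critical value, and may change at each occurrence. We assume that
\begin{equation}\label{design}
\lambda_{\min}(X^\top X)\ge cn,\qquad \sum_{i=1}^n|x_i|^6\le Cn.
\end{equation}
\cite{LF2010a} leave the design conditions implicit. Condition~\eqref{design} is part of the usual convention that the information is of order $n$ and that cumulants of log-likelihood derivatives are $O(n)$: its second half says that each $\partial^3\ell/\partial b_r^3$ has variance $O(n)$. That half is automatic for bounded covariates.

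Split $\beta=(\beta_1,\beta_2)$ into blocks of sizes $q$ and $p-q$, where $0\le q<p$, and split $X=(X_1\ X_2)$ accordingly. The statistics do not change if we replace $X_2$ by its residual $\bar X_2$ from regression on $X_1$, change basis within each block, and subtract $X\beta$ from $y$, provided the null value is transformed too. We may therefore suppose that
\[
\beta=0,\qquad y=\varepsilon,\qquad \psi(\alpha)X^\top X/4=I,\qquad
\sum_i|x_i|^k\le Cn^{1-k/2}\quad(k=2,4,6).
\]
In particular $\max_i|x_i|\le Cn^{-1/3}$.

For a hypothesis on $\beta_2$ we have $\nabla L(\widetilde\beta)=(0,u)$, and
\begin{equation}\label{statbeta}
S_1=2\{L(\widehat\beta)-L(\widetilde\beta)\},\qquad
S_2=\frac{\psi(\widehat\alpha)}{\psi(\alpha)}|d|^2,\qquad
S_3=\frac{\psi(\alpha)}{\psi(\widetilde\alpha)}|u|^2,\qquad
S_4=u^\top d.
\end{equation}
For the hypothesis $\alpha=\alpha_0$, put $\tau=\alpha^2/\alpha_0^2$ and define $s$ by $e^{2s}=\tau\nu(\widetilde\beta)$. Then
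\begin{equation}\label{statalpha}
\begin{aligned}
S_1&=n\zeta(e^{2s})+2\{L(\widehat\beta)-L(\widetilde\beta)\},\qquad& S_2&=2n(1-\alpha_0/\widehat\alpha)^2,\\
S_3&=n(e^{2s}-1)^2/2,& S_4&=n(e^{2s}-1)(\widehat\alpha/\alpha_0-1).
\end{aligned}
\end{equation}
In these coordinates a Pitman alternative means that $\beta_2^{(0)}$ is bounded in the first problem, and that $\tau=1+O(n^{-1/2})$ in the second. We assume this from now on.

The following consistency statement is proved in the Appendix.

\begin{lemma}\label{far}
With probability $1-O(n^{-1})$, the function $L$ is finite everywhere and $L(b)\le\ell(0)-c\log^2n$ whenever $|b|\ge\log n$.
\end{lemma}

A single random variable will control all Taylor remainders. By a \emph{standardized sum} we mean $\sum_iw_i\{g(\varepsilon_i)-\Es g(\varepsilon_i)\}$, where the weights are nonrandom, $\sum_iw_i^2\le C$, and $g$ and each of its derivatives are $O(\cosh)$. Let $M$ be one plus the sum of the absolute values of the finitely many standardized sums that occur below. Since $\cosh\varepsilon_i=1+\alpha^2Z_i^2/2$, the moment generating function of $g(\varepsilon_i)-\Es g(\varepsilon_i)$ is at most $e^{Cz^2}$ for small $|z|$. Hence $\Es e^{cM}\le C$.

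Let $\G$ be the set of samples for which the conclusion of Lemma~\ref{far} holds, $M\le C\log n$, and $\sum_i\cosh^2\varepsilon_i\le Cn$. We intersect it with its mirror image, so that $\G=-\G$. By the Markov and Chebyshev inequalities, $\Pr(\varepsilon\notin\G)=O(n^{-1})$.

Write $Y=O_*(n^{-k})$ if $|Y|\le Cn^{-k}(M+|b|)^C$ for $\varepsilon\in\G$ and $|b|\le3\log n$, omitting $|b|$ when $Y$ depends on $\varepsilon$ only. For $k>0$ such a quantity is uniformly $o(1)$. For a bounded nonrandom scalar, vector or matrix $Y_0$, write
\[
Y\approx Y_0\quad\text{if}\quad Y=Y_0+\Delta+O_*(n^{-1}),
\]
where $\Delta$ depends on $\varepsilon$ only, $\Es\Delta=0$, and $|\Delta|\le Cn^{-1/2}M^C$. This relation obeys two rules.
\begin{itemize}
\item[(R1)] If $Y\approx Y_0$ and $F$ has bounded derivatives of orders up to two in a fixed neighbourhood of $Y_0$, then $F(Y)\approx F(Y_0)$.
\item[(R2)] If $Y\approx Y_0$ and $Y$ depends on $\varepsilon$ only, then $\Es(Y1_\G)=Y_0+O(n^{-1})$.
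\end{itemize}
The first is Taylor's formula. The second holds because $M$ has bounded moments and $\Es(\Delta1_\G)=-\Es(\Delta1_{\G^c})=O(n^{-1})$ by Cauchy--Schwarz.

\begin{lemma}\label{near}
Let $\sigma=4(2+\alpha^2)/\{\alpha^2\psi(\alpha)\}$. Then $n\nabla\nu(b)=O_*(1)$ and
\begin{equation}\label{hess}
\nu(b)\approx1,\qquad n\nabla^2\nu(b)\approx\sigma I,\qquad
-\nabla^2\ell(b)\approx I,\qquad -\nabla^2L(b)\approx I.
\end{equation}
On $\G$, in both testing problems, $\widehat\beta$ and $\widetilde\beta$ exist and have length less than $\log n$. Moreover,
\[
\widehat\beta=\nabla\ell(0)+O_*(n^{-1/2})=O_*(1),\qquad \nabla\ell(\widehat\beta)\approx0.
\]
\end{lemma}

\begin{proof}
Both $\ell$ and $n\nu$ have the form $T(b)=\sum_ig(\varepsilon_i-x_i^\top b)$ with $g$ even, namely $g=\log f$ and $g=\xi^2$. By symmetry, $g'(\varepsilon_i)$ and $g'''(\varepsilon_i)$ have mean zero. So the entries of
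\[
\sqrt n\{\nu(0)-1\},\qquad \nabla T(0),\qquad
\sqrt n\{\nabla^2T(0)-\Es\nabla^2T(0)\},\qquad n\nabla^3T(0)
\]
are standardized sums. For $|b|\le3\log n$ we have $|x_i^\top b|\le1$, and therefore
\[
n|\nabla^4T(b)|\le C\sum_in|x_i|^4\cosh\varepsilon_i\le CM,
\]
because the last sum is a bounded constant plus a standardized sum. Taylor's formula gives $\nabla^2T(b)\approx\Es\nabla^2T(0)$, and shows that $\nabla T(b)$ and $T(b)-T(0)$ are $O_*(1)$. The expected Hessian is $-I$ for $\ell$. It is $\sigma I$ for $n\nu$, since $(\xi^2)''=\xi^2+2/\alpha^2$. Next, \eqref{profile} with $a=\alpha$ gives
\begin{equation}\label{grad}
\nabla L=\nabla\ell+\frac{\nu-1}{2\nu}\,n\nabla\nu,\qquad
\nabla^2L=\nabla^2\ell+\frac{\nu-1}{2\nu}\,n\nabla^2\nu+\frac{n\nabla\nu\nabla\nu^\top}{2\nu^2}.
\end{equation}
The very last term is $O_*(n^{-1})$, so (R1) completes the proof of~\eqref{hess}.

Each null hypothesis contains a point with log-likelihood at least $\ell(0)-CM\ge\ell(0)-C\log n$. In the first problem take $b=(0,\beta_2^{(0)})$ and $a=\alpha$. In the second, use $\ell(0,\alpha_0)-\ell(0)=\frac n2\{\log\tau-(\tau-1)\nu(0)\}$. By Lemma~\ref{far}, the maxima are therefore attained, and only in the ball $|b|<\log n$. On this ball $L$ is strictly concave, so $\widehat\beta$ is unique and hence is an odd function of $\varepsilon$.

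By~\eqref{grad}, $\nabla L=\nabla\ell+O_*(n^{-1/2})$. Also $\nabla L(0)=H\widehat\beta$, where $H$ is the average of $-\nabla^2L$ on the segment from $0$ to $\widehat\beta$. Since $H=I+o(1)$, we get $\widehat\beta=O_*(1)$. Then $H=I+O_*(n^{-1/2})$, which gives the formula for $\widehat\beta$. Finally, $\nabla\ell(\widehat\beta)1_\G$ is $O_*(n^{-1/2})$ because $\nabla L(\widehat\beta)=0$, and it has mean zero because it is odd in $\varepsilon$.
\end{proof}

\section{Local power}\label{power}

Consider first $\mathcal{H}_0:\beta_2=\beta_2^{(0)}$ when, in the original coordinates, $\beta_2=\beta_2^{(0)}+\epsilon$ with $\epsilon=O(n^{-1/2})$. The noncentrality parameter is $\lambda=\psi(\alpha)|\bar X_2\epsilon|^2/4$. In the coordinates of Section~\ref{statistics} the null value is $\beta_2^{(0)}=-\delta$, with $|\delta|^2=\lambda$. The case $\epsilon=0$ gives the size of the tests.

\begin{theorem}\label{main}
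Under~\eqref{design}, uniformly in $x\ge0$,
\[
\Pr(S_j\le x)=G_{p-q,\lambda}(x)+O(n^{-1}),\qquad j=1,2,3,4.
\]
\end{theorem}

\begin{proof}
Given $\varepsilon$, draw $b$ with density proportional to $e^{\ell(b)}$. By Lemma~\ref{shift}, we may compute $S_j$ from the sample $\varepsilon'=\varepsilon-Xb$. The symbols $\ell,L,\nu,M,\widehat\beta$ still refer to $\varepsilon$. The profile log-likelihood of $\varepsilon'$ is $L(b+\cdot\,)$, so its maximizer is
\[
t=\widehat\beta-b,\qquad\text{and}\qquad d=t_2+\delta.
\]
With probability $1-O(n^{-1})$ both $\varepsilon$ and $\varepsilon'$ lie in $\G$. In that case $|t|\le\log n$ and $|b|\le2\log n$.

\emph{Step 1: given $\varepsilon$, the vector $t$ is nearly normal.}
Fix $\varepsilon\in\G$, and put $m=\nabla\ell(\widehat\beta)\approx0$ and $J=-\nabla^2\ell(0)\approx I$. Up to a constant, the log-density of $t$ is
\[
\ell(\widehat\beta-t)-\ell(\widehat\beta)=-m^\top t-\tfrac12t^\top Jt+\rho(t).
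\]
By~\eqref{hess}, $|\rho(t)|\le Cn^{-1}(M+|t|)^C\le1$ on the ball $\mathcal{B}=\{|t|\le\log n\}$. Let $\Gamma$ be the normal law with mean $-J^{-1}m\approx0$ and covariance $J^{-1}\approx I$. Then
\[
\int|e^\rho1_{\mathcal{B}}-1|\,\mathrm{d}\Gamma\le\Gamma(\mathcal{B}^c)+2\int_{\mathcal{B}}|\rho|\,\mathrm{d}\Gamma=O_*(n^{-1}).
\]
So the conditional law of $t$ is within $O_*(n^{-1})+\Pr(t\notin\mathcal{B}\mid\varepsilon)$ of $\Gamma$ in total variation. The expectation of this bound over $\G$ is $O(n^{-1})$.

\emph{Step 2: each statistic is nearly a quadratic form in $d$.}
Let $\varepsilon,\varepsilon'\in\G$, and write the restricted estimator from $\varepsilon'$ as $b^*-b$. Then $|b^*|\le3\log n$, and $z=\widehat\beta-b^*$ has second block $d$. Since $\nabla L(\widehat\beta)=0$, Taylor's formula gives
\[
(0,u)=\nabla L(b^*)=Hz,\qquad S_1=z^\top H'z,
\]
where $H$ and $H'$ are weighted averages of $-\nabla^2L$ between $\widehat\beta$ and $b^*$. Solving the first equation,
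\[
z_1=-H_{11}^{-1}H_{12}d,\qquad u=(H_{22}-H_{21}H_{11}^{-1}H_{12})d.
\]
As $H=I+o(1)$, we have $|z|\le2|d|$ and so $b^*=O_*(1)$. Now \eqref{hess} gives $H\approx I$ and $H'\approx I$. It also shows that the two shape estimates, $\alpha\nu(\widehat\beta)^{1/2}$ and $\alpha\nu(b^*)^{1/2}$, are $\approx\alpha$. By (R1), each statistic in~\eqref{statbeta} thus equals $d^\top Qd$ for a symmetric matrix $Q\approx I$. Writing $Q=I+\Delta+O_*(n^{-1})$ and $A=(I+\Delta)^{1/2}$, we obtain
\begin{equation}\label{quadratic}
S_j=|Ad|^2\{1+O_*(n^{-1})\},\qquad\text{where $A\approx I$ depends on $\varepsilon$ only.}
\end{equation}

\emph{Step 3: averaging.}
If \eqref{quadratic} holds and exactly one of $S_j$ and $|Ad|^2$ is at most $x$, then $t$ lies in the shell
\[
x/2\le|Ad|^2\le2x,\qquad \bigl||Ad|^2-x\bigr|\le Cxn^{-1}(M+|t_1|+x)^C.
\]
For fixed $t_1$, this confines $t_2$ to a set of volume at most $Cx^{(p-q)/2}n^{-1}(M+|t_1|+x)^C$. On that set the density of $\Gamma$ is at most $Ce^{-c(|t_1|^2+x)}$. The shell therefore has $\Gamma$-measure $O_*(n^{-1})$, uniformly in $x$. By Step~1,
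\[
\Pr(S_j\le x)=\Es\bigl\{\Gamma(|Ad|^2\le x)\,1_\G\bigr\}+O(n^{-1}).
\]
Under $\Gamma$, the vector $Ad=A(t_2+\delta)$ is normal with mean $\approx\delta$ and covariance $\approx I$. Differentiating the normal density shows that the probability of a set has derivatives in the mean and covariance that are bounded near $(\delta,I)$, uniformly over all sets. Hence $\Gamma(|Ad|^2\le x)\approx G_{p-q,\lambda}(x)$ by (R1), and (R2) finishes the proof.
\end{proof}

Consider next $\mathcal{H}_0:\alpha=\alpha_0$ when $\alpha=\alpha_0+\epsilon$ with $\epsilon=O(n^{-1/2})$. Put
\[
h=\frac{1}{\sqrt{2n}},\qquad \delta=\frac{\epsilon}{h\alpha_0},\qquad
\lambda=\delta^2,\qquad \kappa=\frac{p\sigma}{2}=\frac{2p(2+\alpha^2)}{\alpha^2\psi(\alpha)}.
\]
The four tests differ only through the numbers $(a_1,a_2,a_3,a_4)=(\frac13,-\frac12,1,\frac34)$.

\begin{theorem}\label{shape}
Under~\eqref{design}, uniformly in $x\ge0$,
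\[
\Pr(S_j\le x)=G_{1,\lambda}(x)+\sum_{k=0}^3B_{jk}G_{1+2k,\lambda}(x)+O(n^{-1}),\qquad j=1,2,3,4,
\]
where
\begin{align*}
B_{j0}&=h\{\kappa\delta+\tfrac56\delta^3\},&
B_{j1}&=h\{(1-3a_j-\kappa)\delta-\tfrac32\delta^3\},\\
B_{j2}&=h\{(3a_j-1)\delta+(1-a_j)\delta^3\},&
B_{j3}&=h(a_j-\tfrac13)\delta^3.
\end{align*}
\end{theorem}

Since $h\delta=\epsilon/\alpha_0$ and $h\delta^3=2n\epsilon^3/\alpha_0^3$, these are the coefficients of \cite{LF2010a}. The shape parameter in their formula for $\lambda$ must be read as the null value. In the coefficients, the choice between $\alpha$ and $\alpha_0$ affects only the remainder.

\begin{proof}
\emph{Step 1: reduction to one variable.}
Differentiating~\eqref{profile} with $a=\alpha_0$ gives
\[
\nabla L(\widetilde\beta)=\frac{e^{2s}-1}{2\nu(\widetilde\beta)}\,n\nabla\nu(\widetilde\beta).
\]
By Lemma~\ref{near} this is $o(1)$, and $|\widetilde\beta-\widehat\beta|\le2|\nabla L(\widetilde\beta)|$. Hence $\widetilde\beta=O_*(1)$, and then $s=O_*(n^{-1/2})$ and $\widetilde\beta-\widehat\beta=s\,O_*(1)$. It follows that
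\[
L(\widehat\beta)-L(\widetilde\beta)=s^2O_*(1),\qquad
\log(\widehat\alpha/\alpha_0)=s\{1+O_*(n^{-1})\}.
\]
Up to factors $1+O_*(n^{-1})$, the statistics~\eqref{statalpha} are therefore
\[
n(e^{2s}-1-2s),\qquad 2n(1-e^{-s})^2,\qquad n(e^{2s}-1)^2/2,\qquad n(e^{2s}-1)(e^s-1).
\]
Each is $2ns^2\{1+2a_js+O(s^2)\}$. Thus on $\G$ we have $S_j=R_j^2$, where $R_j=(s+a_js^2)/h+O_*(n^{-1})$. Set $R_j=0$ off $\G$.

Let $U=\nabla\ell(0)$ and $V=n\nabla\nu(0)$. Since $\widetilde\beta=U+O_*(n^{-1/2})$,
\[
n\nu(\widetilde\beta)=n\nu(0)+D+O_*(n^{-1/2}),\qquad D=V^\top U+\tfrac12\sigma|U|^2.
\]
We have $\Es UU^\top=I$, and integration by parts gives $\Es VU^\top=-\Es\{n\nabla^2\nu(0)\}=-\sigma I$. So $\Es D=-\kappa$. Define $W$ by $\nu(0)=e^{2hW}$. As $s=\log(1+h\delta)+\frac12\log\nu(\widetilde\beta)$, we find
\begin{equation}\label{root}
R_j=W+\delta+h\{a_j(W+\delta)^2+D-\delta^2/2\}+O_*(n^{-1}).
\end{equation}

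The variable $ne^{2hW}=|Z|^2$ is exactly $\chi_n^2$, so the density of $W$ is proportional to $\exp(nhw-ne^{2hw}/2)$. On $\G$ we have $|W|\le CM\le C\log n$. On this range the density is proportional to $\phi(w)\{1-hw^3/3+O((1+w^6)/n)\}$. Integrating, with $\Phi$ the standard normal distribution function, we get uniformly in $w$
\begin{equation}\label{W}
\Pr(W\le w)=\Phi(w)+h\phi(w)(w^2+2)/3+O(n^{-1}).
\end{equation}

\emph{Step 2: separating $D$ from $W$.}
The vector $Z^\circ=e^{-hW}Z=\sqrt n\,Z/|Z|$ is independent of $W$. Let $M^\circ$ and $D^\circ$ be the values of $M$ and $D$ computed from $Z^\circ$ in place of $Z$.

Start from a sample in $\G$ and follow the path $e^\omega Z$, $|\omega|\le h|W|$. Along it, $\mathrm{d}\varepsilon_i/\mathrm{d}\omega=2\tanh(\varepsilon_i/2)$, and $\cosh\varepsilon_i$ changes by a bounded factor. The first two $\omega$-derivatives of any standardized sum are thus at most $C\sum_i|w_i|\cosh\varepsilon_i\le C\sqrt n$ in size. This gives $|M-M^\circ|\le C|W|$. For the entries of $U$ and $V$, the function $g$ is odd, and so is $2\tanh(\cdot/2)g'$. Their first derivatives at $\omega=0$ are therefore standardized sums, which we count in $M$. Taylor's formula now gives $D-D^\circ=O_*(n^{-1/2})$.

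By~\eqref{root}, $W+\delta=R_j+O_*(n^{-1/2})$, so $M\le C(M^\circ+|R_j|)$. Consequently, on $\G$,
\[
\varphi_-(R_j)\le W\le\varphi_+(R_j),\qquad
\varphi_\pm(r)=r-\delta-h(a_jr^2+D^\circ-\delta^2/2)\pm Cn^{-1}(M^\circ+r^2)^C.
\]
On $\G$ both functions are strictly increasing on $|r|\le\log^2n$, an interval that contains $R_j$. For such $r$, it follows that $\Pr(R_j\le r)$ lies between the two numbers $\Pr\{W\le\varphi_\pm(r)\}$, up to $O(n^{-1})$.

To evaluate these numbers, condition on $Z^\circ$ and use~\eqref{W}. Restrict the resulting expectation to $\G$, expand about $r-\delta$, and use $\Es(D^\circ1_\G)=-\kappa+O(n^{-1/2})$. Both signs give
\begin{equation}\label{R}
\Pr(R_j\le r)=\Phi(r-\delta)+h\phi(r-\delta)
\Bigl\{\frac{(r-\delta)^2+2}{3}+\kappa+\frac{\delta^2}{2}-a_jr^2\Bigr\}+O(n^{-1}).
\end{equation}
The remainder is uniform, since $\varphi_\pm(r)=r-\delta+o(1)$ on $\G$ and the normal density absorbs the powers of $r$. By monotonicity of the left side, \eqref{R} extends to $|r|>\log^2n$.

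\emph{Step 3: chi-square notation.}
Take the difference of~\eqref{R} at $r=\pm\sqrt x$ and write it as the integral of a derivative. Up to $O(n^{-1})$, the difference $\Pr(S_j\le x)-G_{1,\lambda}(x)$ equals
\[
h\int_{r^2\le x}\bigl\{(a_j-\tfrac13)r^3+(1-a_j)\delta r^2
-(2a_j+\kappa+\tfrac32\delta^2)r+\kappa\delta+\tfrac56\delta^3\bigr\}\phi(r-\delta)\,\mathrm{d}r.
\]
Abbreviate $G_m=G_{m,\delta^2}(x)$. The operator $\partial/\partial\delta+\delta$ multiplies $\phi(r-\delta)$ by $r$. It sends $G_m$ to $\delta G_{m+2}$, by the Poisson mixture formula for $G_m$. So for $k=0,1,2,3$ the integrals $\int_{r^2\le x}r^k\phi(r-\delta)\,\mathrm{d}r$ are
\[
G_1,\qquad \delta G_3,\qquad G_3+\delta^2G_5,\qquad 3\delta G_5+\delta^3G_7.
\]
Substitution gives the stated coefficients.
\end{proof}

The ranking of the tests can be read from~\eqref{R}. Let $\Pi_j$ be the power of the test that rejects when $S_j>x$, where $x>0$, with the $O(n^{-1})$ remainder dropped. Then
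\[
\Pi_j-\Pi_k=h(a_j-a_k)\,x\,\{\phi(\sqrt x-\delta)-\phi(\sqrt x+\delta)\}.
\]
The factor in braces has the sign of $\epsilon$, and $a_3>a_4>a_1>a_2$. So $\Pi_3>\Pi_4>\Pi_1>\Pi_2$ when $\alpha>\alpha_0$, and the order is reversed when $\alpha<\alpha_0$.

\section{Discussion}\label{discussion}

The proof shows why the four tests on the regression coefficients agree. Symmetry of the errors makes the cubic term of the log-likelihood in $b$ of order $n^{-1}$ rather than $n^{-1/2}$. What remains at order $n^{-1/2}$ is the fluctuation of the Hessian, that of the shape estimate, and an odd term $m$ caused by estimating the shape. All three have mean zero, so we never need to know how they enter a particular statistic.

The shape parameter has no such symmetry. There the four statistics are, to the required order, functions of the single variable $s$, and their ranking is that of the Taylor coefficients $a_j$. The design enters only through $\kappa$, which is common to the four tests.

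We have not identified the $n^{-1}$ terms. The argument therefore does not address the differences in small-sample size that \cite{LF2010a} observed by simulation.

\section*{Appendix. Proof of Lemma~\ref{far}}

We use the classical method of covering the parameter set and bounding square roots of likelihood ratios, as in \cite{WS1995}. Under the parameter $(b,a)$, the density of the $i$th observation is
\[
f_i(y)=\tfrac12(u_ie^{y/2}+v_ie^{-y/2})\,\phi(u_ie^{y/2}-v_ie^{-y/2}),\qquad
u_i=\frac{e^{-x_i^\top b/2}}{a},\quad v_i=\frac{e^{x_i^\top b/2}}{a}.
\]
With probability $1-O(n^{-1})$ we have $\max_i|\varepsilon_i|\le\log n$ and $\min_b|\varepsilon-Xb|^2\ge cn$. The first bound follows from $\Es e^{2|\varepsilon_i|}\le C$. For the second, apply Chebyshev's inequality to $|\varepsilon|^2$, and Markov's to the squared length of the projection of $\varepsilon$ on the columns of $X$, whose mean is bounded.

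On this event, for every $b$, the maximizing $a$ satisfies $a^2\ge|\varepsilon-Xb|^2/n\ge c$, so $L$ is finite. At that $a$, the positive numbers $u_ie^{\varepsilon_i/2}$ and $v_ie^{-\varepsilon_i/2}$ have product $a^{-2}\le C$. They differ by at most $\sqrt n$, because the squared differences sum to $n$. Hence $u_i,v_i\le2n$. It thus suffices to bound the likelihood on the nonrandom set
\[
\Theta=\{(b,a):\ |b|\ge\log n,\ \ u_i,v_i\le2n\text{ for all }i\}.
\]

Divide $\Theta$ into classes according to the integer parts of all the numbers $n^4u_i$ and $n^4v_i$. The class of a point is determined by the position of $(b,\log a)$ relative to $4n^6$ hyperplanes. Since $N$ hyperplanes in $\mathbb{R}^{p+1}$ determine $O(N^{p+1})$ sign patterns, there are at most $n^C$ classes.

Fix a class and a point $(b^*,a^*)$ in it, with densities $f_i^*$. For $|y|\le\log n$ and $u_i,v_i\le2n$, the derivatives of $f_i(y)$ in $u_i$ and $v_i$ are $O(n^2)$. So on our event, throughout the class,
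\[
e^{\ell(b,a)-\ell(0)}\le\Lambda=\prod_i\frac{f_i^*(\varepsilon_i)+Cn^{-2}}{f(\varepsilon_i)}.
\]
The density $f_i^*$ has median $\mu_i=x_i^\top b^*$. Its total variation distance $\eta_i$ from $f$ is therefore at least $|\Pr(\varepsilon_i\le\mu_i)-\frac12|\ge c\min(1,|\mu_i|)$. By Cauchy--Schwarz, $\int\sqrt{f_i^*f}\le(1-\eta_i^2)^{1/2}$. Since also $\int\sqrt f\le C$,
\[
\Es\sqrt\Lambda\le\prod_i\{1-c\min(1,\mu_i^2)+C/n\}
\le C\exp\Bigl\{-c\sum_i\min(1,\mu_i^2)\Bigr\}.
\]
Shrinking $b^*$ to length $\log n$ can only decrease the last sum. After this shrinking every $|\mu_i|\le1$, so the sum equals $4\log^2n/\psi(\alpha)$. Thus $\Es\sqrt\Lambda\le Ce^{-c_0\log^2n}$ for some constant $c_0>0$, and Markov's inequality gives
\[
\Pr(\Lambda>e^{-c_0\log^2n})\le Ce^{-(c_0/2)\log^2n}.
\]
Summing over the at most $n^C$ classes proves the lemma.\qed

{\small
\begin{thebibliography}{99}

\bibitem[Bickel and Ghosh(1990)]{BG1990}
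Bickel, P.J., Ghosh, J.K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction---a Bayesian argument. {\em Annals of Statistics} {\bf 18}, 1070--1090.

\bibitem[Birnbaum and Saunders(1969)]{BS1969}
Birnbaum, Z.W., Saunders, S.C. (1969). A new family of life distributions. {\em Journal of Applied Probability} {\bf 6}, 319--327.

\bibitem[Chandra and Ghosh(1980)]{CG1980}
Chandra, T.K., Ghosh, J.K. (1980). Valid asymptotic expansions for the likelihood ratio and other statistics under contiguous alternatives. {\em Sankhy\=a A} {\bf 42}, 170--184.

\bibitem[DiCiccio(1988)]{DiCiccio1988}
DiCiccio, T.J. (1988). Likelihood inference for linear regression models. {\em Biometrika} {\bf 75}, 29--34.

\bibitem[Fisher(1934)]{Fisher1934}
Fisher, R.A. (1934). Two new properties of mathematical likelihood. {\em Proceedings of the Royal Society A} {\bf 144}, 285--307.

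\bibitem[Harris and Peers(1980)]{HP1980}
Harris, P., Peers, H.W. (1980). The local power of the efficient scores test statistic. {\em Biometrika} {\bf 67}, 525--529.

\bibitem[Hayakawa(1975)]{Hayakawa1975}
Hayakawa, T. (1975). The likelihood ratio criterion for a composite hypothesis under a local alternative. {\em Biometrika} {\bf 62}, 451--460.

\bibitem[Lemonte(2012)]{Lemonte2012}
Lemonte, A.J. (2012). Local power properties of some asymptotic tests in symmetric linear regression models. {\em Journal of Statistical Planning and Inference} {\bf 142}, 1178--1188.

\bibitem[Lemonte and Ferrari(2010a)]{LF2010a}
Lemonte, A.J., Ferrari, S.L.P. (2010a). Size and power properties of some tests in the Birnbaum--Saunders regression model. {\tt arXiv:1005.3325}.

\bibitem[Lemonte and Ferrari(2010b)]{LF2010b}
Lemonte, A.J., Ferrari, S.L.P. (2010b). The local power of the gradient test. {\tt arXiv:1004.5543}.

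\bibitem[Lemonte and Ferrari(2012)]{LF2012}
Lemonte, A.J., Ferrari, S.L.P. (2012). A note on the local power of the LR, Wald, score and gradient tests. {\em Electronic Journal of Statistics} {\bf 6}, 421--434.

\bibitem[Liu and Sabatti(2000)]{LS2000}
Liu, J.S., Sabatti, C. (2000). Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. {\em Biometrika} {\bf 87}, 353--369.

\bibitem[Pitman(1939)]{Pitman1939}
Pitman, E.J.G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. {\em Biometrika} {\bf 30}, 391--421.

\bibitem[Rieck and Nedelman(1991)]{RN1991}
Rieck, J.R., Nedelman, J.R. (1991). A log-linear model for the Birnbaum--Saunders distribution. {\em Technometrics} {\bf 33}, 51--60.

\bibitem[Terrell(2002)]{Terrell2002}
Terrell, G.R. (2002). The gradient statistic. {\em Computing Science and Statistics} {\bf 34}, 206--215.

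\bibitem[Vargas et al.(2013)]{VFL2013}
Vargas, T.M., Ferrari, S.L.P., Lemonte, A.J. (2013). Gradient statistic: higher-order asymptotics and Bartlett-type correction. {\em Electronic Journal of Statistics} {\bf 7}, 43--61.

\bibitem[Wong and Shen(1995)]{WS1995}
Wong, W.H., Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\em Annals of Statistics} {\bf 23}, 339--362.

\end{thebibliography}
}
\end{document}
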